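# Which Kernels Admit Lipschitz Continuous Autoencoders?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2020) built a theory of anomaly detection on autoencoders whose push-forward is Lipschitz continuous with respect to an integral probability metric, and implemented it for Wasserstein distance. We determine when such autoencoders exist for maximum mean discrepancy (MMD). For Hölder continuous radial kernels with a non-increasing spectral density, we give a necessary and sufficient condition for the existence of a non-constant Lipschitz continuous autoencoder with a bottleneck. Roughly speaking, the spectral density must decay at least log-normally and at most exponentially. Gaussian, Laplace, and Matérn kernels therefore admit only constants, whereas inverse multiquadric kernels admit many nonlinear autoencoders and no non-constant linear one. We also find the exact condition under which all Lipschitz continuous maps are affine, sharpening known rigidity theorems for composition operators. Finally, we show that for every continuous kernel with a non-trivial MMD in dimension two or more, some autoencoder with a single ReLU neuron is not Lipschitz continuous.

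## 1 INTRODUCTION

Autoencoder-based anomaly detection flags the data that a model trained on normal data reconstructs poorly. Kim et al. (2020) gave a guarantee for this practice. For an integral probability metric (IPM) $\gamma$, they call an autoencoder $h$ *$K$-Lipschitz continuous with respect to (w.r.t.)* $\gamma$ if
$$\gamma(h\#\mathbb P,h\#\mathbb Q)\le K\gamma(\mathbb P,\mathbb Q)\quad\text{for all }\mathbb P,\mathbb Q .$$
They show that minimizing $\gamma(\mathbb P,h\#\mathbb P)$ over these autoencoders is an *admissible* algorithm, provided that $K<1$ and the normal data can be fitted well enough.

The guarantee applies to every IPM, including maximum mean discrepancy (MMD). MMD is attractive because the objective then has a closed form (Gretton et al., 2012). However, the guarantee does not say whether the hypothesis space contains anything besides constant maps. For Wasserstein distance this is settled by a lemma of Patrini et al. (2018): every map that is $K$-Lipschitz in the Euclidean sense qualifies.

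In this work, we ask the corresponding question for MMD. *For which kernels can an autoencoder with a bottleneck be Lipschitz continuous without being constant?* Our contribution has four parts.

- We answer the question for radial kernels with monotone spectral density. We assume only that the encoder is continuous, and the decoder is arbitrary. We also characterize the kernels that admit a linear autoencoder and those that admit any non-affine map. (Section 3.1)
- For the kernels that qualify, we construct large families of autoencoders with arbitrarily small $K$, and we derive the consequence for anomaly detection. (Section 3.2)
- We show that no continuous kernel, radial or not, has an analogue of the Wasserstein lemma, even for networks with one neuron. (Section 3.3)
- We classify commonly used kernels. (Section 4)

Section 2 reviews related works, and all proofs are in Appendix A.

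## 2 RELATED WORKS

Lipschitz continuity w.r.t. MMD is equivalent to boundedness of the composition operator $f\mapsto f\circ h$ on the reproducing kernel Hilbert space (RKHS) modulo constants. For several spaces of entire functions, boundedness forces $h$ to be affine. Examples are the Fock space (Carswell et al., 2003), the Gaussian RKHS (see Colbrook et al., 2026), and general spaces in one variable (Ishikawa, 2021).

The closest result is due to Ikeda et al. (2019). They prove affine rigidity for spectral densities that decay faster than every exponential and satisfy two further assumptions. For a radial density $e^{-Q(|\xi|)}$, they verify these assumptions under a monotonicity condition when $Q(t+R)-Q(t)\to\infty$ for some $R$. Their general theorem also covers non-radial kernels, which our Theorem 1 does not. In the radial case, we show that $\limsup Q(t)/t=\infty$ suffices, and that this condition is necessary in our class. It allows kernels that are not even differentiable, so their method of analytically continuing $h$ is not available.

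On the positive side, Sobolev-type RKHSs are invariant under sufficiently smooth maps with non-degenerate Jacobian (Köhne et al., 2025). A bottleneck makes the Jacobian degenerate everywhere. Debes and Tuytelaars (2026) study MMD contraction under the affine maps of reinforcement learning. Dogariu and Bruna (2026) record the folklore fact that a ReLU neuron lies in no rotation-invariant RKHS when $d\ge4$. Our Theorem 2 concerns composition, assumes no invariance, and holds from $d=2$.

Several of our tools are classical. Condition (N) below is non-quasi-analyticity, and we use Levinson's theorem and the standard cutoff construction from that theory (Koosis, 1988). Condition (L) is a weight-function form of condition (M.2)′ of Komatsu (1973). Testing a change of variables on exponentials goes back to Beurling and Helson (1953). Our dimension count is in the spirit of Landau (1967), and our constructions are in the spirit of the nuclearity of analytic contractions (Ruelle, 1976).

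## 3 MAIN RESULTS

We first fix notation. The domain $\mathcal X\subset\mathbb R^d$, $d\ge2$, is compact and convex and contains $0$ in its interior. For a continuous real positive definite kernel $k$, the MMD is given by
$$\gamma_k(\mathbb P,\mathbb Q)^2=\iint k\,d(\mathbb P-\mathbb Q)\,d(\mathbb P-\mathbb Q).$$
A Borel map $h:\mathcal X\to\mathcal X$ is *MMD-Lipschitz* if it is $K$-Lipschitz continuous w.r.t. $\gamma_k$ for some finite $K$.

**Definition 1.** *A map $h$ has a bottleneck if $h=h_{\rm Dec}\circ h_{\rm Enc}$, where $h_{\rm Enc}:\mathcal X\to\mathbb R^m$ is continuous and $1\le m<d$.*

**Definition 2.** *A kernel is regular radial if*
$$k(x,y)=\int_{\mathbb R^d} e^{i\xi\cdot(x-y)}\rho(|\xi|)\,d\xi,$$
*where $\rho(|\xi|)$ is a probability density, $\rho$ is non-increasing, and $\rho(r)=O(r^{-d-\beta})$ as $r\to\infty$ for some $\beta>0$.*

The last requirement amounts to Hölder continuity of $k$. A continuous radial kernel that is positive definite in all dimensions is a constant plus a scale mixture of Gaussians (Schoenberg, 1938). Hence all non-constant Hölder continuous kernels of this kind are covered, after a normalization that does not affect Lipschitz constants.

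### 3.1 Characterization of Radial Kernels

We consider three conditions on the spectral density.

- **(E)** There is $C$ such that $\rho(r)\ge e^{-Cr}$ for all large $r$.
- **(L)** There is $a>1$ such that $\rho(ar)\le\rho(r)/r$ for all large $r$.
- **(N)** $\int_1^\infty r^{-2}\log\rho(r)\,dr>-\infty$.

Iterating (L) gives $\rho(r)\le \exp(-c\log^2r)$ for large $r$, and log-normal tails satisfy (L). By monotonicity, (N) implies $\log\rho(r)=o(r)$, and hence (E).

**Theorem 1.** *Let $k$ be regular radial.*

*(a) A non-affine MMD-Lipschitz map exists if and only if (E) holds.*

*(b) A non-constant MMD-Lipschitz map with a bottleneck exists if and only if (E) and (L) hold. Every such map is $C^\infty$ in the interior of $\mathcal X$.*

*(c) A non-constant affine MMD-Lipschitz map with a bottleneck exists if and only if (N) and (L) hold.*

*When the conditions in (b) or (c) hold, the map can be chosen $K$-Lipschitz continuous for any prescribed $K>0$.*

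That is, a kernel can fail for two opposite reasons. If it is too smooth, only invertible affine maps and constants can be MMD-Lipschitz. If it is too rough, it is too sensitive to the concentration of mass on a lower-dimensional set. Part (b) also shows that a ReLU autoencoder with a bottleneck is never MMD-Lipschitz for these kernels unless it is affine on $\mathcal X$.

### 3.2 Construction of Lipschitz Continuous Autoencoders

The existence claims in (b) and (c) follow from a more informative statement.

**Proposition 1.** *Let $k$ be regular radial and satisfy (L). Suppose that one of the following holds.*

*(i) Condition (E) holds, and $u(x)=D\big(e^{-|x|^2}p(x)\big)$ for polynomial maps $p:\mathbb R^d\to\mathbb R^m$ and $D:\mathbb R^m\to\mathbb R^d$.*

*(ii) Condition (N) holds, and $u:\mathbb R^d\to\mathbb R^d$ extends holomorphically, with bounded derivative, to a tube $\{x+iy:|y|<S_0\}$.*

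*Then there is $C$ such that $\epsilon u$ is $C\epsilon$-Lipschitz continuous w.r.t. $\gamma_k$ for all small $\epsilon>0$.*

By the Weierstrass theorem, the maps in (i) approximate on $\mathcal X$ every autoencoder with a continuous encoder and decoder, with the same latent dimension. The maps in (ii) include all feedforward networks with linear, tanh, sigmoid, or softplus activations. The required shrinkage depends on $u$.

Following Kim et al. (2020), let $T_k(\mathbb P,h):=\gamma_k(\mathbb P,h\#\mathbb P)$. The objective is $T_k(\mathbb P_X^{(0)},h)$, where $\mathbb P_X^{(0)}$ is the distribution of normal data. The anomaly score of $x$ is $T_k(\delta_x,h)$.

**Corollary 1.** *Let $k$ be regular radial, let $K>0$, and let $\mathcal H$ be the set of maps with a bottleneck that are $K$-Lipschitz continuous w.r.t. $\gamma_k$.*

*If (E) or (L) fails, then $\mathcal H$ consists of the constant maps, and every anomaly score has the form $\sqrt{2-2k(x,c)}$.*

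*If (E) and (L) hold and $\mathbb P_X^{(0)}$ is not a point mass, then no constant map with value in the interior of $\mathcal X$ minimizes the objective over $\mathcal H$.*

That is, in the first case the algorithm can learn only a single center $c$, whatever the data and the architecture.

### 3.3 An Obstruction for Arbitrary Kernels

One might hope to recover the Wasserstein lemma with a non-radial or learned kernel. The next theorem rules this out.

**Theorem 2.** *Let $k$ be any continuous kernel on $\mathcal X$ with $\gamma_k\not\equiv0$, and let $L>0$. There is a map*
$$h(x)=c+(w\cdot x-b)_+\,a$$
*from $\mathcal X$ to $\mathcal X$, with $|a||w|\le L$, that is not MMD-Lipschitz.*

The assumption $d\ge2$ is needed. On $[0,1]$, the kernel $\min(x,y)$ has test functions satisfying $\int f'^2\le1$. A change of variables then shows that every monotone $L$-Lipschitz map is $\sqrt L$-Lipschitz continuous w.r.t. its MMD.

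## 4 EXAMPLES

Table 1 applies Theorem 1 to kernels ordered from rough to smooth.

Table 1: Existence of non-constant MMD-Lipschitz maps of each type.

| Kernel | $\rho(r)$ for large $r$, up to constants | Non-affine | Bottleneck | Affine with bottleneck |
|---|---|---|---|---|
| Laplace, Matérn | $r^{-s}$, $s>d$ | yes | no | no |
| Heavier than log-normal spectrum | $\exp(-\log^pr)$, $1<p<2$ | yes | no | no |
| Log-normal spectrum | $\exp(-c\log^2r)$ | yes | **yes** | **yes** |
| Stretched exponential spectrum | $\exp(-r^\alpha)$, $0<\alpha<1$ | yes | **yes** | **yes** |
| Inverse multiquadric, rational quadratic | $r^{s}e^{-r}$ | yes | **yes** | no |
| Gaussian | $\exp(-cr^2)$ | no | no | no |

**Example 1.** Let $k(x,y)=(1+|x-y|^2)^{-1}$. The shrunken projection $x\mapsto\epsilon x_1e_1$ is not MMD-Lipschitz for any $\epsilon>0$. Its nonlinear variant $x\mapsto\epsilon e^{-|x|^2}x_1e_1$ is $O(\epsilon)$-Lipschitz continuous. For Gaussian and Laplace kernels, neither map is MMD-Lipschitz.

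## 5 CONCLUSION

In this work, we characterize the regular radial kernels for which Lipschitz continuous autoencoders with a bottleneck form a non-trivial hypothesis space. An MMD version of the algorithm of Kim et al. (2020) with such a kernel requires conditions (E) and (L) and a smooth autoencoder. Our results concern existence. They do not determine the best objective value attainable for a given $K$.

## A PROOFS

### A.1 Preliminaries

Positive constants $c$ and $C$ may change from line to line. For a complex measure $\mu$ on $\mathcal X$ of total mass zero, let $\|\mu\|^2=\iint k\,d\mu\,d\bar\mu$. Taking real and imaginary parts shows that $h$ is $K$-Lipschitz continuous exactly when $\|h\#\mu\|\le K\|\mu\|$ for all such $\mu$.

For a bounded Borel function $f:\mathcal X\to\mathbb C$, let $[f]\in[0,\infty]$ be the least constant with $|\int f\,d\mu|\le[f]\,\|\mu\|$ for all such $\mu$. This seminorm vanishes only on constants and satisfies Minkowski's integral inequality. Being dual to a Hilbert seminorm, it satisfies the parallelogram law where it is finite. If $h$ is $K$-Lipschitz continuous, then
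$$[f\circ h]\le K[f].\tag{1}$$

From here through Section A.5, $k$ is regular radial. Put
$$\Lambda(d\xi)=\rho(|\xi|)\,d\xi,\qquad \tau(r)=\Lambda(|\xi|>r),\qquad e_x(\xi)=e^{i\xi\cdot x}.$$
The map $\mu\mapsto\check\mu:=\int e_x\,d\mu(x)$ is an isometry into $L^2(\Lambda)$. For a function $F(x)=\int e^{i\xi\cdot x}\hat F(\xi)\,d\xi$ on $\mathbb R^d$, put
$$|F|_\rho^2=\int|\hat F(\xi)|^2/\rho(|\xi|)\,d\xi,$$
with $0/0=0$. The Riesz representation theorem in $L^2(\Lambda)$ gives
$$[f]=\min\{|F|_\rho: f-F\text{ is constant on }\mathcal X\},\qquad \|\mu\|=\sup_{|F|_\rho\le1}\Big|\int F\,d\mu\Big|.\tag{2}$$

Fix $\sigma>0$ with $(1-\sigma)(d+\beta)>d$, so that $\rho(|\xi|)^{1-\sigma}$ is integrable at infinity. By Cauchy–Schwarz and monotonicity,
$$\int_{|\xi|>r}|\hat F|\le|F|_\rho\,\tau(r)^{1/2}\quad(r\ge0),\qquad \tau(r)\le C\rho(r)^\sigma\quad(r\ge1).\tag{3}$$

Finally, fix $\psi$ such that $\hat\psi$ is a smooth radial probability density supported in the unit ball. Then $\psi$ is a real Schwartz function, $\psi\ge1/2$ on the unit ball, and its Hessian at $0$ is invertible.

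**Lemma 1.** *Let $h$ be MMD-Lipschitz.*

*(i) The map $h$ is Hölder continuous.*

*(ii) In the interior of $\mathcal X$, $h$ lies in $W^{1,p}_{\rm loc}$ for some $p>d$, and hence is differentiable almost everywhere. If $\rho$ decays faster than every power, then $h$ is $C^\infty$ there.*

*(iii) If $h$ has a bottleneck, then $Dh(x)$ is singular at every interior point of differentiability.*

*Proof.* (i) We have $\|\delta_x-\delta_y\|^2=2\int(1-\cos\xi\cdot(x-y))\,d\Lambda$. This is at most $C|x-y|^{2\theta}$ for some $\theta>0$, because $\Lambda$ has a finite moment of positive order. It is positive for $x\ne y$, so by Fatou's lemma and compactness it is at least $c|x-y|^2$ on $\mathcal X$. Hence $|h(x)-h(y)|\le C|x-y|^\theta$.

(ii) Fix an interior point $x_0$ and $\delta>0$ with $\rho(\delta)>0$. The map $\Psi(y)=(\nabla\psi)(\delta(y-h(x_0)))$ is a diffeomorphism near $h(x_0)$, and its components have finite seminorm. By (1) and (2), each component of $\Psi\circ h$ is a constant plus some $F$ with $|F|_\rho<\infty$.

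Splitting $\hat F$ at $|\xi|=1$ writes $F$ as a smooth function plus an element of $H^{(d+\beta)/2}(\mathbb R^d)$. This space embeds in $W^{1,p}$ for some $p>d$. If $\rho$ decays faster than every power, then $F$ is smooth. Composing with $\Psi^{-1}$ near $x_0$ proves both claims.

(iii) For each small $t>0$, the Borsuk–Ulam theorem gives a unit vector $v_t$ with $h_{\rm Enc}(x+tv_t)=h_{\rm Enc}(x-tv_t)$. Then $h(x+tv_t)=h(x-tv_t)$, so $Dh(x)v_t\to0$ as $t\to0$. ∎

### A.2 Kernels That Are Too Smooth

**Lemma 2.** *If $\limsup_{r\to\infty}r^{-1}\log(1/\tau(r))=\infty$, then every MMD-Lipschitz map is affine. By (3), this applies whenever (E) fails.*

The proof approximates $e^{i\xi\cdot h}$ along a segment by an entire function that has no zeros in a large disc, and then takes its logarithm. It does not use the monotonicity of $\rho$.

*Proof.* **Step 1: choice of scales.** There is a sequence of pairs $(\lambda,n)$ of positive reals such that $\lambda$ is bounded away from zero and
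$$n/\lambda\to\infty,\qquad \tau(\lambda)\ge e^{-2n},\qquad \tau(18\lambda)\le e^{-36n}.\tag{4}$$
If $\Lambda$ has compact support, fix $\lambda$ with $\tau(\lambda)>0=\tau(18\lambda)$ and let $n\to\infty$. Otherwise, put $W=-\frac12\log\tau$. Since $W$ is non-decreasing, the sequence $W(18^j)/18^j$ is unbounded. At each index $j+1$ where it attains a new maximum, take $\lambda=18^j$ and $n=W(18\lambda)/18$. Then $n\ge W(\lambda)$, and (4) follows.

Below, constants do not depend on $(\lambda,n)$, and we work far along the sequence.

**Step 2: an entire approximation.** Let $x_0\pm v\in\mathcal X$ with $v\ne0$. Put
$$g(t)=h(x_0+tv),\qquad w=g(1)+g(-1)-2g(0).$$
Since $h$ is continuous and $\mathcal X$ is convex, it suffices to prove $w=0$.

The rule $V\check\mu=(h\#\mu)^\vee$ extends to an operator on $L^2(\Lambda)$ of norm at most $K$. For $z\in\mathbb C$, define
$$G_z=e_{g(0)}+V\big(1_{\{|\xi|\le18\lambda\}}(e_{x_0+zv}-e_{x_0})\big),\qquad Q_z=G_z\overline{G_{\bar z}}-1 .$$
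These are entire functions with values in $L^2(\Lambda)$ and $L^1(\Lambda)$, respectively. Their power series define scalar entire functions $G_z(\xi)$ and $Q_z(\xi)$ for almost every $\xi$. With $R=n/(18\lambda|v|)$, we have
$$\|G_z\|_2\le Ce^n\quad(|z|\le R),\qquad \|G_t-e_{g(t)}\|_2\le2Ke^{-18n}\quad(t\in[-1,1]).\tag{5}$$
Thus $\|Q_z\|_1\le Ce^{2n}$ for $|z|\le R$. Since $|e_{g(t)}|=1$, also $\|Q_t\|_1\le Ce^{-18n}$ on $[-1,1]$.

Substitute $z=(\zeta+\zeta^{-1})/2$ and apply Hadamard's three-circle theorem on $1\le|\zeta|\le R$. On the ellipse corresponding to $|\zeta|=R^{3/4}$, and hence inside it,
$$\|Q_z\|_1\le Ce^{-18n/4+3n/2}=Ce^{-3n}.$$
This ellipse encloses the disc $|z|\le2r$, where $r=R^{3/4}/5$. Summing Cauchy's estimates for the Taylor coefficients gives
$$\Big\|\sup_{|z|\le r}|Q_z|\Big\|_1\le Ce^{-3n},\qquad \Big\|\sup_{|z|\le r}|G_z|\Big\|_2\le Ce^{n}.\tag{6}$$

**Step 3: choice of a frequency.** Let $N=\lceil e^n\rceil$. By (4)–(6) and Markov's inequality, all $\xi$ outside a set of $\Lambda$-measure $Ce^{-3n}$ satisfy
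$$|\xi|\le18\lambda,\qquad \sup_{|z|\le r}|Q_z(\xi)|\le\tfrac12,\qquad \sup_{|z|\le r}|G_z(\xi)|\le e^{3n},$$
$$|G_t(\xi)-e^{i\xi\cdot g(t)}|\le e^{-n}\quad\text{for all }t=j/N,\ j=-N,\dots,N.$$
By rotation invariance and (4), the set $\{\xi:\xi\cdot w\ge\lambda|w|/2\}$ has measure at least $ce^{-2n}$. We can therefore fix a point $\xi$ of this set with all four properties.

**Step 4: the logarithm.** The bound on $Q$ shows that $G_z(\xi)\ne0$ for $|z|\le r$. Write
$$G_z(\xi)=e^{i\xi\cdot g(0)}e^{\ell(z)},$$
where $\ell$ is holomorphic, $\ell(0)=0$, and $\operatorname{Re}\ell\le3n$. By the Borel–Carathéodory inequality, the $j$th Taylor coefficient of $\ell$ has modulus at most $6n/r^j$. Hence $|\ell'|\le Cn$ on $[-1,1]$, and $|\ell(1)+\ell(-1)|\le Cn/r^2$.

Put $\Delta(t)=\ell(t)-i\xi\cdot(g(t)-g(0))$. At every grid point $j/N$, it lies within $2e^{-n}$ of $2\pi i\mathbb Z$. By Lemma 1(i), it changes by at most $Cn/N+C\lambda N^{-\theta}=o(1)$ between consecutive grid points. Since $\Delta(0)=0$, we get $|\Delta(\pm1)|\le2e^{-n}$. Consequently,
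$$\lambda|w|/2\le\xi\cdot w\le Cn/r^2+4e^{-n}.$$
Thus $|w|\le C(n/\lambda)^{-1/2}+Ce^{-n}$, which tends to $0$. ∎

We next use Levinson's theorem (Koosis, 1988, Chapter VII). It states that a finite complex measure $\nu$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and
$$\int_1^\infty r^{-2}\log|\nu|\big((r,\infty)\big)\,dr=-\infty .$$

**Lemma 3.** *If a non-constant affine map $h$ with singular linear part is MMD-Lipschitz, then (N) holds.*

*Proof.* Let $v$ be a unit vector in the null space of the linear part. Some component $f$ of the map $\Psi$ in the proof of Lemma 1 makes $f\circ h$ non-constant. By (1) and (2), $f\circ h=F+\text{const}$ on $\mathcal X$, with $|F|_\rho<\infty$.

For an interior point $x$, the function $t\mapsto F(x+tv)-F(x)$ vanishes near $0$. It is the Fourier transform of a finite measure $\nu$, and (3) gives $|\nu|((r,\infty))\le C\rho(r)^{\sigma/2}$ for $r\ge1$. If (N) fails, Levinson's theorem gives $F(x+tv)=F(x)$ for all real $t$. The Riemann–Lebesgue lemma then yields $F(x)=0$. Thus $f\circ h$ is constant, a contradiction. ∎

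### A.3 Kernels That Are Too Rough

**Lemma 4.** *Assume (E), and let $h$ be MMD-Lipschitz. Let $A\subset\mathcal X$ be compact with positive volume. Suppose that, for some $b>0$, we have $|h(x)-h(x')|\ge b|x-x'|$ whenever $x,x'\in A$ differ only in the first coordinate. Let $U_R$ be the $1/R$-neighborhood of $h(A)$. Then there are $a>1$ and $C$ such that*
$$\rho(R)\le C\operatorname{vol}(U_R)\,\rho(R/a)\quad\text{for all large }R.$$

*Proof.* Put $f_y(x)=R^{d/2}\psi(R(x-y))$, so that $|f_y|_\rho^2\le C/\rho(R)$. For $s\in\mathbb R^{d-1}$, let $A_s=\{t:(t,s)\in A\}$. Let $\mathcal P_n$ be the space of polynomials in $t$ of degree less than $n$. We estimate in two ways the quantity
$$I=\int_{U_R}\int\operatorname{dist}_{L^2(A_s)}\big(f_y(h(\cdot,s)),\mathcal P_n\big)^2\,ds\,dy .$$

**Lower bound.** For $x\in A$, we have $\int_{U_R}f_y(h(x))^2\,dy\ge c$. Let $\Gamma_s$ be the operator on $L^2(A_s)$ with kernel
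$$\int_{U_R}f_y(h(t,s))\,f_y(h(t',s))\,dy .$$
Since $\psi$ is a Schwartz function, this kernel has modulus at most $C(1+bR|t-t'|)^{-2}$. Schur's test gives $\|\Gamma_s\|\le C/R$. For an orthonormal basis $(p_j)$ of $\mathcal P_n$ in $L^2(A_s)$, it follows that
$$\int_{U_R}\sum_j|\langle f_y(h(\cdot,s)),p_j\rangle|^2\,dy=\sum_j\langle\Gamma_sp_j,p_j\rangle\le Cn/R .$$
By Pythagoras' theorem, $I\ge c\operatorname{vol}(A)-Cn/R$. Take $n=\lceil\delta R\rceil$ with a small fixed $\delta>0$. Then $I$ is bounded below by a positive constant for large $R$.

**Upper bound.** By (1) and (2), $f_y\circ h=F+\text{const}$ on $\mathcal X$, with $|F|_\rho^2\le C/\rho(R)$. Split $F=F_{\rm lo}+F_{\rm hi}$ at the frequency $|\xi|=R/a$. Plancherel's theorem and monotonicity give
$$\|F_{\rm hi}\|^2_{L^2(\mathbb R^d)}\le C\rho(R/a)/\rho(R).$$

By (3) and (E), $|\partial_1^nF_{\rm lo}|\le(R/a)^n|F|_\rho\le(R/a)^ne^{CR}$, where $C$ does not depend on $a$. Put $M=\max_{\mathcal X}|x_1|$. On each line, $F_{\rm lo}$ differs on $A_s$ from its Taylor polynomial in $\mathcal P_n$ by at most
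$$\frac{(MR/a)^n}{n!}e^{CR}\le\Big(\frac{eM}{a\delta}\Big)^{n}e^{CR}.$$
For a sufficiently large fixed $a$, this tends to zero uniformly in $y$ and $s$. Therefore
$$I\le C\operatorname{vol}(U_R)\,\rho(R/a)/\rho(R)+o(1).$$
Comparing the two bounds proves the lemma. ∎

**Proof of necessity in Theorem 1.** Part (a) is Lemma 2.

For (b), let $h$ be a non-constant MMD-Lipschitz map with a bottleneck. If (E) failed, Lemmas 2 and 1(iii) would make $h$ affine and singular. Lemma 3 would then give (N), which implies (E). Hence (E) holds. We now apply Lemma 4 twice, first to obtain smoothness and then to obtain (L).

By Lemma 1(ii), some partial derivative, say $\partial_1h$, is non-zero on a set of points of differentiability of positive volume. For some $j$, a subset of positive volume consists of points $x$ with
$$x+te_1\in\mathcal X\quad\text{and}\quad |h(x+te_1)-h(x)|\ge|t|/j\qquad\text{for all }|t|\le1/j.$$
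Choose a compact subset $A$ of this set with positive volume and diameter at most $1/j$. It satisfies the hypothesis of Lemma 4.

The set $A$ is a countable union of measurable sets on which $h$ is Lipschitz in the Euclidean sense, and $Dh$ is singular on $A$. By the area formula, the compact set $h(A)$ is null, so $\operatorname{vol}(U_R)\to0$. Lemma 4 gives $\rho(R)/\rho(R/a)\to0$. Thus $\rho$ decays faster than every power, and $h$ is $C^\infty$ in the interior by Lemma 1(ii).

Next, choose an interior point at which $Dh$ has its maximal rank $q$, where $1\le q\le d-1$. Relabel the coordinates so that $\partial_1h\ne0$ there. A small closed ball $A$ about this point satisfies the hypothesis of Lemma 4. By the constant rank theorem, $h(A)$ lies in a compact piece of a $q$-dimensional submanifold, so $\operatorname{vol}(U_R)\le C/R$. Hence $\rho(R)\le C\rho(R/a)/R$ for some $a>1$. Applying this twice gives $\rho(a^2r)\le\rho(r)/r$ for large $r$, which is (L).

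Part (c) follows from (b), Lemma 1(iii), and Lemma 3. ∎

### A.4 Constructions

**Proof of Proposition 1.** For small $\epsilon$, the map $h=\epsilon u$ sends $\mathcal X$ into $\mathcal X$. We have
$$\|h\#\mu\|^2=\int\Big|\int e^{i\xi\cdot h}\,d\mu\Big|^2d\Lambda(\xi)\le\|\mu\|^2\int[e^{i\xi\cdot h}]^2\,d\Lambda(\xi).\tag{7}$$
Iterating (L) shows that $\Lambda$ has all moments. It also gives $a>1$ with
$$\rho(r)\le C(1+r)^{-2d-3}\rho(r/a)\quad\text{for all }r>0.$$

It suffices to extend $e^{i\xi\cdot h}-1$ from $\mathcal X$ to a function $F_\xi$ on $\mathbb R^d$ such that
$$|\hat F_\xi(\eta)|\le C\epsilon|\xi|\quad\text{for all }\eta,\qquad |\hat F_\xi(\eta)|\le C\epsilon|\xi|\,q(\eta)\quad\text{for }|\eta|\ge|\xi|/a,\tag{8}$$
where $q$ is a fixed function with $\int q(\eta)^2/\rho(|\eta|)\,d\eta<\infty$. Indeed, (2) and (8) give
$$[e^{i\xi\cdot h}]^2\le C\epsilon^2|\xi|^2\big(1+|\xi|^d/\rho(|\xi|/a)\big),$$
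so the last integral in (7) is at most $C\epsilon^2$.

**Case (i).** Translating a map does not change its Lipschitz constant, so we may assume $D(0)=0$. Then $u$ is entire, and for every $S$ it satisfies $|u(x+iy)|\le C_Se^{-|x|}$ when $|y|\le S$.

Put $H_\xi=e^{i\epsilon\xi\cdot u}-1$, and recall that $|e^{iz}-1|\le|z|e^{|\operatorname{Im}z|}$. Estimating the Fourier integral on $\mathbb R^d$ and on the shifted contour $\mathbb R^d-iS\eta/|\eta|$ gives
$$|\hat H_\xi(\eta)|\le C_S\,\epsilon|\xi|\min\{1,\ e^{C_S\epsilon|\xi|-S|\eta|}\}.\tag{9}$$
By (E), we can fix $S$ with $\int e^{-S|\eta|}/\rho(|\eta|)\,d\eta<\infty$. For $\epsilon\le S/(2aC_S)$, condition (8) holds with $F_\xi=H_\xi$ and $q(\eta)=e^{-S|\eta|/2}$.

**Case (ii).** Fix $0<S<\min(S_0,1/2)$. On the tube $|y|\le S$, the function $u$ grows at most linearly and has bounded imaginary part. Since $d\ge2$, the same contour shift shows that
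$$H_\xi=(e^{i\epsilon\xi\cdot u}-1)(1+|x|^2)^{-d}$$
satisfies (9). We remove the extra factor on $\mathcal X$ with a cutoff.

Let $w(r)=2\log^+\big(1/\rho(2\sqrt d\,r)\big)$, and let $r_j=\inf\{r\ge1:w(r)\ge j\}$ for $j\ge1$. By (N),
$$\sum_j1/r_j\le\int_1^\infty w(r)r^{-2}\,dr<\infty.$$
For independent uniform variables $U_j$ on $[-1,1]$, the sum $\sum_jeU_j/r_j$ is therefore bounded. At $|s|\ge1$, at least $\lfloor w(|s|)\rfloor$ factors of its characteristic function have modulus at most $1/e$. Hence the $d$-fold product of its law has a compactly supported density $\phi$ with
$$|\hat\phi(\zeta)|\le C\min\{1,\rho(2|\zeta|)\}^2.$$

Convolution with $\phi$ preserves the top-degree part of a polynomial. So there is a polynomial $P$ with $\phi*P=(1+|x|^2)^d$. Let $\chi=\phi*(P1_B)$, where $B$ is a ball containing $\mathcal X-\operatorname{supp}\phi$. Then $\chi=(1+|x|^2)^d$ on $\mathcal X$, and $|\hat\chi|\le C|\hat\phi|$. In particular, $\hat\chi$ is integrable and
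$$\int_{|\zeta|>r/2}|\hat\chi|\le C\rho(r).$$

Take $F_\xi=H_\xi\chi$, so that $\hat F_\xi(\eta)=\int\hat H_\xi(\eta-\zeta)\hat\chi(\zeta)\,d\zeta$. Split this integral at $|\zeta|=|\eta|/2$ and use (9). For small $\epsilon$, this gives (8) with
$$q(\eta)=e^{-S|\eta|/4}+\rho(|\eta|).$$
The required integral is finite because $\log\rho(r)=o(r)$. ∎

**Proof of sufficiency in Theorem 1.** Parts (b) and (c), with arbitrary $K>0$, follow from Proposition 1 with $u=e^{-|x|^2}x_1e_1$ and $u=x_1e_1$, respectively.

For (a), assume only (E). Let $u=\frac12e^{-|x|^2}e_1$ and $h(x)=\epsilon(x+u(x))$. Since $\|Du\|\le1/2$, the map $h$ is a non-affine bi-Lipschitz bijection of $\mathbb R^d$. Take $H_\xi$ and $S$ as in Case (i), noting that (9) did not use (L). Fix $\epsilon<1$ so small that $h(\mathcal X)\subset\mathcal X$ and $(C_S+S)\epsilon\le S/4$. Constants may now depend on $\epsilon$.

Let $|F|_\rho\le1$. By monotonicity, $|F(\epsilon\,\cdot)|_\rho^2\le\epsilon^{-d}$. By (2), it remains to bound $|J|_\rho$ uniformly in $F$, where
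$$J(x)=F(h(x))-F(\epsilon x)=\int\hat F(\xi)\,e^{i\epsilon\xi\cdot x}H_\xi(x)\,d\xi .$$

For $r\ge1$, split the integral at $|\xi|=r$. By a change of variables, the high-frequency part of $F$ contributes a function whose squared $L^2$ norm is at most $C\int_{|\xi|>r}|\hat F|^2$. For $|\xi|\le r\le|\eta|$, (9) gives $|\hat H_\xi(\eta-\epsilon\xi)|\le Ce^{-S|\eta|/2}$. Since $\int|\hat F|\le1$, we obtain
$$\int_{|\eta|>r}|\hat J(\eta)|^2\,d\eta\le C\int_{|\eta|>r}\big(|\hat F(\eta)|^2+e^{-S|\eta|}\big)\,d\eta .\tag{10}$$
The splitting at $r=1$ also gives $\|J\|_{L^2}\le C$, because $\|H_\xi\|_{L^2}\le C|\xi|$.

Integrate (10) over $r\ge1$ against the Stieltjes measure of the non-decreasing function $1/\rho$. By Fubini's theorem,
$$|J|_\rho^2\le\frac{\|\hat J\|_{L^2}^2}{\rho(1)}+C\int\frac{|\hat F(\eta)|^2+e^{-S|\eta|}}{\rho(|\eta|)}\,d\eta\le C .$$
Hence $h$ is MMD-Lipschitz. ∎

### A.5 Proof of Corollary 1

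The first claim follows from Theorem 1(b).

For the second, let $X\sim\mathbb P_X^{(0)}$ and let $c$ be an interior point. Choose a polynomial $p$ such that $Z(x)=e^{-|x|^2}p(x)$ satisfies $s^2:=\operatorname{Var}Z(X)>0$. Put
$$h_\epsilon=c+\epsilon\,(Z-\mathbb EZ(X))\,e_1 .$$
By Proposition 1 and translation invariance, $h_\epsilon\in\mathcal H$ for small $\epsilon$. Since $\Lambda$ has all moments, expanding the characteristic function of $h_\epsilon(X)$ gives
$$T_k(\mathbb P_X^{(0)},h_\epsilon)^2=T_k(\mathbb P_X^{(0)},h_0)^2-\epsilon^2s^2\int\xi_1^2\big(1-\mathbb E\cos\xi\cdot(X-c)\big)\,d\Lambda(\xi)+O(\epsilon^3).$$
The integral is positive because $X$ is not almost surely equal to $c$. Thus $h_\epsilon$ improves on the constant $h_0$. ∎

### A.6 Proof of Theorem 2

Suppose that all maps of the stated form are MMD-Lipschitz. Taking $b$ very negative, these include all affine maps $x\mapsto c+(w\cdot x)a$ from $\mathcal X$ to $\mathcal X$ with $|a||w|\le L$.

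For each $\mu$, the quantity $\|h\#\mu\|$ is continuous in the parameters of $h$. Hence the least Lipschitz constant is lower semicontinuous. By Baire's theorem, every non-empty open set of parameters used below has a non-empty open subset on which the Lipschitz constants are bounded. We show that the seminorms of exponentials must grow both polynomially and faster than every polynomial.

**Step 1: polynomial growth.** Fix a small $s>0$ and consider the maps
$$x\mapsto\big(c+s(x_1-b)_+\big)e_1$$
for $(c,b)$ near $(0,0)$. Their Lipschitz constants are bounded for $(c,b)\in I\times J$, where $I$ is an open interval and $J=[b_0,b_1]$ with $b_0<b_1$. Fix $c_0\in I$.

Since $\gamma_k\not\equiv0$, some function $f=k(\cdot,y)-k(\cdot,y')$ is non-constant. It is continuous and has finite seminorm. Choose an interior point $p$ and a short vector $a$ such that
$$f_1(t):=f(p+(t-c_0)a)$$
is non-constant in every neighborhood of $c_0$. Then $[f_1(x_1)]<\infty$ by (1).

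Choose $\phi\in C_c^\infty(I)$ with $\int f_1\phi'\ne0$, and put
$$g(t)=\int\phi(c)\big(f_1(c+st)-f_1(c)\big)\,dc .$$
The function $g$ is smooth, with $g(0)=0$ and $g'(0)\ne0$. By (1) and Minkowski's inequality, $[g((x_1-b)_+)]\le C$ for all $b\in J$.

Every $q\in C^2(J)$ can be written on $J$ as
$$q(t)=q(b_0)+\alpha\,g((t-b_0)_+)+\int_Jg((t-b)_+)\,\omega(b)\,db,\qquad |\alpha|+\|\omega\|_\infty\le C\|q\|_{C^2}.$$
To see this, take $\alpha=q'(b_0)/g'(0)$ and solve the Volterra equation of the second kind
$$g'(0)\omega(t)+\int_{b_0}^tg''(t-b)\,\omega(b)\,db=q''(t)-\alpha g''(t-b_0).$$

The right-hand side of the representation, evaluated at $t=x_1$, has seminorm at most $C\|q\|_{C^2}$. Compose it with a fixed map $x\mapsto(b_*+\kappa x_1)e_1$, where $b_*$ is the midpoint of $J$ and $\kappa\in(0,L]$ is small enough that $b_*+\kappa x_1\in J$ on $\mathcal X$. Taking $q(t)=e^{iR(t-b_*)/\kappa}$ gives
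$$[e^{iRx_1}]\le CR^2\qquad(R\ge1).\tag{11}$$

**Step 2: superpolynomial growth.** Consider the maps
$$h_{w,c}(x)=(w\cdot x)e_1+ce_2$$
for $w$ near $se_1$ and $c$ near $0$. Their Lipschitz constants are at most some $K_0$ for $(w,c)\in B\times I'$. Here $I'$ is an open interval and $B$ is a ball whose center $w_0$ satisfies $\vartheta:=w_0\cdot e_1\in(0,1)$. Put
$$\Phi(R)=\sup_{w\in B}\,[e^{iRw\cdot x}].$$
By (1) and (11), $0<\Phi(R)\le CR^2$ for $R\ge1$.

Fix $N$, and let $\eta_j=6^{j-1}\cdot4\pi/|I'|$ for $j=1,\dots,N$. For any signs $\varepsilon_j$, there is $c\in I'$ with $\varepsilon_j\cos(\eta_jc)\ge1/2$ for all $j$. This follows by nesting intervals: an interval of length $4\pi/\eta_j$ contains one of length $4\pi/\eta_{j+1}$ on which the $j$th inequality holds.

For large $R$, all the frequencies $\xi_j=Rw_0+\eta_je_2$ lie in $RB$. By the parallelogram law, there are signs such that $F=\sum_j\varepsilon_je^{i\xi_j\cdot x}$ satisfies $[F]\le\sqrt N\,\Phi(R)$. Choose $c$ for these signs. For every $w\in B$,
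$$F\circ h_{w,c}=z\,e^{i\vartheta Rw\cdot x},\qquad |z|=\Big|\sum_j\varepsilon_je^{i\eta_jc}\Big|\ge N/2 .$$
By (1),
$$\tfrac N2\,\Phi(\vartheta R)\le K_0\sqrt N\,\Phi(R).$$
Since $N$ is arbitrary, $\Phi(R)/\Phi(\vartheta R)\to\infty$ as $R\to\infty$. Along $R=\vartheta^{-j}$, this contradicts $\Phi(R)\le CR^2$. ∎
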